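# Fava: Sound Backward Error Bounds for Higher-Order Programs with Sharing, Complete for Independent Straight-Line Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis explains a floating-point result as the exact result for nearby data. The type system of Bean proves such guarantees for first-order programs that never reuse a perturbed number. The later Shel framework permits reuse through perturbations that are chosen without reading the input. We present Fava, a higher-order language with recursion in which perturbed numbers may be shared inside loop-free arithmetic *blocks*, and in which perturbations may depend on the input. A block is typed by checking a piecewise linear inequality on flows in its dataflow graph.

We prove backward error soundness for all terminating runs of well-typed programs in the relative rounding model, without underflow or overflow. Every Bean judgment translates to Fava with the same bounds. We also prove a converse for a class of straight-line blocks that we call *independent*: a vector of grades is derivable if and only if it is a valid backward error bound in this model at every precision. The class contains the straight-line traces of Bean programs whose additions all affect the result. Checking a block is in coNP, and no sound system with typability in coNP is complete for all straight-line programs unless $\exists\mathbb R=\mathrm{NP}$.

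## 1 Introduction

A numerical program is *backward stable* if its rounding errors can be attributed to a small change in its input. For many problems this is the best guarantee available, since the output may be too sensitive to be computed accurately at all [9].

Kellison, Zielinski, Bindel and Hsu [10] showed that backward stability can be established by typing. The main theorem for their language, Bean, says that the grade on each variable of a well-typed program bounds the backward error in that variable. Bean is first-order, has no recursion, and forbids the reuse of any number that carries backward error. Zielinski and Hsu [18] subsequently handled many programs with reuse through the category Shel and the tool eggshel.

Both guarantees are soundness theorems. They do not say whether a rejected program is unstable, or whether a derived bound can be lowered.

**Challenges.** When a variable is shared, one perturbation must serve all of its uses. That perturbation may be the solution of a nonlinear system that depends on the input, so it is hard to assemble from explicit backward maps for the primitives. Linearizing the system is classical [11, 13], but a first-order estimate is not a rigorous bound. Functions pose a separate difficulty: the authors of Bean leave higher-order programs to future work, because their category of lenses is not known to be closed.

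**Solution.** We do not construct perturbations during typing. Instead, we check that there is no obstruction to their existence. An obstruction is a *flow* through the program that carries more rounding error than the inputs can absorb. If no such flow agrees with the signs in the computation, a continuation argument removes the rounding errors and keeps the result fixed. To support functions, we move grades from variables to numeric types, after which an ordinary affine discipline suffices.

**Contribution 1: The Fava language and its soundness** (Sections 3, 4 and 6). We extend the soundness theorem of Bean to higher-order functions, recursion, square roots, sign tests, and sharing within blocks (Theorems 3.3 and 3.4). The bounds hold for all terminating runs, with no neglected higher-order terms. They cover programs such as $x+x^3$, for which no input-independent perturbation exists.

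**Contribution 2: Completeness for independent blocks** (Sections 3 and 6). For independent straight-line blocks, the derivable grades are exactly those valid in the rounding model at every precision (Theorem 3.6). No analysis that is sound for this model can improve on them. For example, Bean bounds the error in the coefficients of Horner's rule of degree $n$ by $2n\varepsilon$. If the evaluation point may move by $2\varepsilon$, the optimal bound is $\big((12-8\sqrt2)n+O(1)\big)\varepsilon\approx0.686\,n\varepsilon$.

**Contribution 3: The complexity of checking** (Section 5). Typing a block is in coNP, whereas backward stability of arbitrary straight-line programs is hard for the universal theory of the reals. Some restriction in the completeness theorem is therefore unavoidable for a system of this complexity, unless $\exists\mathbb R=\mathrm{NP}$.

## 2 Background and Overview

### 2.1 Backward Error and Backward Stability

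As in [10, 18], we use Olver's model [14]. Each of $+,-,\times,/,\sqrt{\ \cdot\ }$ returns its exact result multiplied by $e^\delta$, where $|\delta|\le\varepsilon$. With $\varepsilon=u/(1-u)$, this covers floating-point arithmetic with unit roundoff $u$ when there is no underflow or overflow. We let inputs range over the reals and let each $\delta$ be chosen freely. All optimality claims refer to this model.

Distances are measured by relative precision. We have $RP(x,y)=|\ln(x/y)|$ if $xy>0$, $RP(0,0)=0$, and $RP(x,y)=\infty$ otherwise. A program has backward error $r_i\varepsilon$ in input $i$ if every rounded result on $x$ is the exact result on some $\tilde x$ with $RP(x_i,\tilde x_i)\le r_i\varepsilon$ for all $i$. Our grades $r_i$ are thus measured in units of $\varepsilon$.

### 2.2 Backward Error Analysis in Fava: Motivating Examples

**Flows.** Remark 1 of [10] gives $xy+y$ as a stable program that Bean rejects. Write it as

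```
h = x * y;  v = h + y;  return v
```

Send an amount $\lambda$ backward from the output. An addition splits what it receives, here into $p$ for $h$ and $p'$ for $y$. A multiplication passes what it receives to both operands. A shared variable collects the amounts from all of its uses.

The two operations receive $p$ and $\lambda$. The inputs $x$ and $y$ receive $p$ and $p+p'=\lambda$. Fava accepts grades $r_x,r_y$ when every such flow satisfies
$$|p|+|\lambda|\le r_x|p|+r_y|\lambda| .$$
This holds exactly when $r_x,r_y\ge1$.

**Signs.** Now consider $x+x^3$:

```
h = x * x;  g = h * x;  v = x + g;  return v
```

If the addition sends $p$ to $x$ and $p'$ to $g$, the inequality is
$$|p+p'|+2|p'|\le r\,|p+3p'| .$$
The summands always have the same sign, so Fava considers only flows with $pp'\ge0$. For these the inequality holds with $r=1$. For $x-x^3$, the flow $(p,p')=(3,-1)$ is allowed, and no grade works.

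The perturbation for $x+x^3$ must depend on $x$. The rounded result is $e^{\delta_3}x+e^{\delta_1+\delta_2+\delta_3}x^3$. For a fixed $\xi$, this equals $xe^\xi+(xe^\xi)^3$ for all $x$ only if $\delta_1+\delta_2=2\delta_3$. A backward map in Shel computes the input shift from the output shift and the rounding errors alone [18, Definition 4.3], so it cannot express this perturbation.

**Grades on types.** A number of type $\mathsf{num}_r$ can absorb a further error of $r\varepsilon$. Outside blocks, it may be copied only when $r=0$. A closure that captures a number of positive grade is therefore called at most once.

## 3 Fava: A Language for Backward Error Analysis

### 3.1 Types

$$\sigma,\tau::=\mathsf{unit}\mid\mathsf{num}^S_r\mid\sigma\otimes\tau\mid\textstyle\sum_{\ell\in L}\sigma_\ell\mid\bigwedge_{i\in I}(\sigma_i\multimap\tau_i)\mid\bigwedge_{i\in I}(\sigma_i\to\tau_i)$$

Here $r\ge0$ is real, and $S\subseteq\{-,0,+\}$ is a nonempty set of signs, omitted when it contains all three. The label set $L$ is finite and nonempty. A function type is a nonempty, possibly infinite, family of arrows, which lets grades vary with sizes. Functions of type $\multimap$ are used at most once, and functions of type $\to$ are reusable.

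The *discrete* types are $\mathsf{unit}$, $\mathsf{num}^S_0$, the reusable function types, and products and sums of discrete types. A *data type* is a type without arrows.

A *datum* $k$ is built from $()$, real numbers, pairs and injections. We write $k:\sigma$ if it has the shape and signs prescribed by $\sigma$. Given $\varepsilon$, we write $k'\approx_\sigma k$ if the two data differ only in their numbers, and the numbers at each position of type $\mathsf{num}^S_r$ are within $RP$-distance $r\varepsilon$.

### 3.2 Blocks

All arithmetic takes place in blocks. A block has inputs $x_1,\dots,x_n$, with $n\ge1$, and a body
$$B::=\mathbf{return}\ \pi\mid y=b\ \mathrm{op}\ c;\,B\mid y=\sqrt b;\,B\mid\mathbf{test}\ b\ (B_-,B_0,B_+).$$
Here $\mathrm{op}\in\{+,-,\times,/\}$, the variable $y$ is fresh, and $b,c$ are any earlier variables, possibly equal. The pattern $\pi$ is a datum with variables in place of numbers. A test branches on a sign. A block without tests is *straight-line*.

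Fix a path from the root of a block to a return. Its assigned variables are its *gates*. Its *outputs* $o_1,\dots,o_m$ are the variable occurrences in $\pi$. A *use* of a variable is an occurrence as an operand of a gate or as an output. We write *additive* gates as $y=b+\varsigma c$, with $\varsigma=\pm1$.

An *$\varepsilon$-run* evaluates the block with an error $|\delta_y|\le\varepsilon$ at each gate. It is *exact* if every $\delta_y$ is zero. An evaluation that divides by zero or takes the root of a negative number has no result and does not count as a run.

A *signing* $s$ of a path assigns a sign to each variable, subject to three conditions:

- Each input $x_i$ has a sign in its declared set $S_i$.
- Each test has the outcome that the path takes.
- At each gate, considered alone, the signs are those of some real operands and their exact result.

The signs in any run form a signing.

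**Definition 3.1 (Flows).** A *flow* on a path attaches a real number $\mu_z$ to each variable $z$ and a real number to each use. We write $p_y,p'_y$ for the numbers on the operands of gate $y$, and $\lambda_j$ for the number on output $j$. These must satisfy the *gate laws*
$$
\begin{array}{llll}
y=b\times c: & p_y=p'_y=\mu_y, \qquad & y=b/c: & p_y=-p'_y=\mu_y,\\
y=\sqrt b: & p_y=\mu_y/2, & y=b+\varsigma c: & p_y+p'_y=\mu_y,
\end{array}
$$
and *conservation*: $\mu_z$ is the sum of the numbers on the uses of $z$.

The flow *conforms* to a signing $s$ if both of the following hold:

- Every number attached to a variable of sign $0$, or to a use of one, is zero.
- At every additive gate, $(p_y,p'_y,\mu_y)$ or its negative agrees in sign with $(s(b),\varsigma s(c),s(y))$ in all of its nonzero entries.

Flows form a vector space. Working backward through the gates shows that the $\lambda_j$, together with the $p_y$ for additive $y$, are free coordinates on this space.

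**Definition 3.2 (Balanced Blocks).** A block is *balanced* from $\mathsf{num}^{S_1}_{r_1},\dots,\mathsf{num}^{S_n}_{r_n}$ to a data type $\tau$ if the following hold for every path and every signing $s$ of it.

1. The returned pattern has the shape of a datum of type $\tau$. If output $j$ is at a position of type $\mathsf{num}^{S'_j}_{q_j}$, then $s(o_j)\in S'_j$.
2. Every flow conforming to $s$ satisfies
$$\sum_{\text{gates }y}|\mu_y|+\sum_jq_j|\lambda_j|\ \le\ \sum_ir_i|\mu_{x_i}|.\tag{1}$$

### 3.3 Expressions

$$
\begin{aligned}
v&::=x\mid()\mid(v,v)\mid\mathbf{in}_\ell\,v\mid\lambda x.e\mid\mathbf{fix}\ f\,x.e\\
e&::=v\mid v\,v\mid B(v_1,\dots,v_n)\mid\mathbf{let}\ x=e\ \mathbf{in}\ e\mid\mathbf{let}\ (x,y)=v\ \mathbf{in}\ e\mid\mathbf{case}\ v\ \mathbf{of}\ \{\mathbf{in}_\ell\,x.e_\ell\}
\end{aligned}
$$

Evaluation is call-by-value and is defined in Section 6.2. Rounded evaluation performs an $\varepsilon$-run at each block, and exact evaluation performs an exact run.

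### 3.4 Typing Relation

The context $\Gamma+\Delta$ is the union of $\Gamma$ and $\Delta$. It is defined only when every common variable has the same discrete type in both.

$$
\frac{}{\Gamma,x:\sigma\vdash x:\sigma}\qquad
\frac{}{\Gamma\vdash():\mathsf{unit}}\qquad
\frac{\Gamma\vdash v:\sigma\quad\Delta\vdash v':\tau}{\Gamma+\Delta\vdash(v,v'):\sigma\otimes\tau}\qquad
\frac{\Gamma\vdash v:\sigma_\ell\quad\ell\in L}{\Gamma\vdash\mathbf{in}_\ell\,v:\sum_{\ell'\in L}\sigma_{\ell'}}
$$

$$
\frac{\Gamma\vdash e:\sigma\quad\Delta,x:\sigma\vdash e':\tau}{\Gamma+\Delta\vdash\mathbf{let}\ x=e\ \mathbf{in}\ e':\tau}\qquad
\frac{\Gamma\vdash v:\sigma\otimes\sigma'\quad\Delta,x:\sigma,y:\sigma'\vdash e:\tau}{\Gamma+\Delta\vdash\mathbf{let}\ (x,y)=v\ \mathbf{in}\ e:\tau}
$$

$$
\frac{\Gamma\vdash v:\sum_{\ell\in L}\sigma_\ell\quad\Delta,x:\sigma_\ell\vdash e_\ell:\tau\ \ (\forall\ell\in L)}{\Gamma+\Delta\vdash\mathbf{case}\ v\ \mathbf{of}\ \{\mathbf{in}_\ell\,x.e_\ell\}:\tau}\qquad
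\frac{\Gamma,x:\sigma_i\vdash e:\tau_i\ \ (\forall i\in I)}{\Gamma\vdash\lambda x.e:\bigwedge_{i\in I}(\sigma_i\multimap\tau_i)}
$$

$$
\frac{\Phi\text{ discrete}\quad F=\bigwedge_{i\in I}(\sigma_i\to\tau_i)\quad\Phi,f:F,x:\sigma_i\vdash e:\tau_i\ \ (\forall i\in I)}{\Gamma,\Phi\vdash\mathbf{fix}\ f\,x.e:F}
$$

$$
\frac{\Gamma\vdash v:\bigwedge_{i\in I}(\sigma_i\rightsquigarrow\tau_i)\quad\Delta\vdash v':\sigma_j\quad j\in I\quad{\rightsquigarrow}\in\{\multimap,\to\}}{\Gamma+\Delta\vdash v\,v':\tau_j}
$$

$$
\frac{\Gamma_i\vdash v_i:\mathsf{num}^{S_i}_{r_i}\ \ (\forall i)\qquad B\text{ is balanced from }(\mathsf{num}^{S_i}_{r_i})_i\text{ to }\tau}{\Gamma_1+\dots+\Gamma_n\vdash B(v_1,\dots,v_n):\tau}\ (\text{Block})
$$

A case expression may have additional branches with labels outside $L$. These are unreachable and are not checked. No rule mentions $\varepsilon$, so one derivation serves for every precision.

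### 3.5 Backward Error Soundness and Completeness

**Theorem 3.3 (Backward Error Soundness).** *Let $x_1:\sigma_1,\dots,x_n:\sigma_n\vdash e:\tau$, where the $\sigma_i$ and $\tau$ are data types. Let $\varepsilon>0$, and suppose that a rounded evaluation of $e$ on data $k_i:\sigma_i$ returns $k$. Then $k:\tau$, and for every $k'\approx_\tau k$ there are data $\tilde k_i\approx_{\sigma_i}k_i$ on which exact evaluation of $e$ returns $k'$.*

The types inside the derivation are unrestricted. The case $k'=k$ is backward stability. Allowing any nearby $k'$ follows the relational lenses of [18].

The theorem contains the main theorem of Bean [10, Theorem 3.1]. For a Bean type $\sigma$, let $\sigma^q$ be the Fava type that gives grade $0$ to the numbers under Bean's discrete constructor $m$ and grade $q$ to all other numbers.

**Theorem 3.4 (Embedding of Bean).** *Suppose that $\Phi\mid x_1:_{r_1}\sigma_1,\dots,x_n:_{r_n}\sigma_n\vdash e:\tau$ in Bean with parameter $\varepsilon$. Then there is a Fava expression $e^*$ with the same exact and rounded results such that*
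$$\Phi^0,\ x_1:\sigma_1^{r_1/\varepsilon},\dots,x_n:\sigma_n^{r_n/\varepsilon}\vdash e^*:\tau^0 .$$

The converse of soundness needs the additions of a block to be adjustable separately through its inputs. Fix a straight-line block and sign sets $S_i$. Give each variable a *degree* in $\mathbb Q^n$ by
$$
\begin{gathered}
\deg x_i=\mathbf e_i,\qquad\deg(b\times c)=\deg b+\deg c,\qquad\deg(b/c)=\deg b-\deg c,\\
\deg\sqrt b=\tfrac12\deg b,\qquad\deg(b+\varsigma c)=\deg b.
\end{gathered}
$$
The *gap* of an additive gate $y=b+\varsigma c$ is $\deg c-\deg b$. The gate is *idle* if $\mu_y=0$ in every flow, as happens for dead code or for a factor that cancels. It is *exposed* if some flow has $\mu_y\ne0$ and is zero on the operands of all later additive gates. In particular, the last additive gate is exposed unless it is idle.

A signing is *strict* if it has no zeros. A strict signing gives each additive gate a *range*
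$$
W_y(s)=\begin{cases}(0,1)&\text{if }s(b)=\varsigma s(c),\\(1,\infty)&\text{if }s(b)\ne\varsigma s(c)\text{ and }s(y)=s(b),\\(-\infty,0)&\text{if }s(b)\ne\varsigma s(c)\text{ and }s(y)\ne s(b).\end{cases}
$$
In an exact run with signing $s$, the *weight* $b/y$ lies in $W_y(s)$. In the last two cases we say that $y$ *cancels*.

**Definition 3.5 (Independence).** A straight-line block is *independent* for $S_1,\dots,S_n$ if:

- **(I1)** The gaps of its additive gates are linearly independent.
- **(I2)** No additive gate is idle.
- **(I3)** Every signing can be made strict by changing only its zeros.
- **(I4)** If $y$ cancels in a strict signing $s$ and is not exposed, then some strict signing gives $y$ the other cancelling range and agrees with $s$ on all other ranges.

**Theorem 3.6 (Backward Error Completeness).** *Let $B$ be a straight-line block that is independent for $S_1,\dots,S_n$. Let $\tau$ be a data type that fits its returned pattern and does not restrict signs. The following are equivalent.*

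- **(a)** *The judgment $x_1:\mathsf{num}^{S_1}_{r_1},\dots,x_n:\mathsf{num}^{S_n}_{r_n}\vdash B(x_1,\dots,x_n):\tau$ is derivable.*
- **(b)** *For every input $x$ with signs in the $S_i$ and every $\varepsilon>0$, the following holds. If an $\varepsilon$-run on $x$ returns $k$ and $k'\approx_\tau k$, then $k'$ is the exact result on some $\tilde x$ with $RP(x_i,\tilde x_i)\le r_i\varepsilon$ for all $i$.*
- **(c)** *For every such input $x$ and every $\eta>0$, there are arbitrarily small $\varepsilon>0$ for which the property in (b) holds at $x$ with $r_i+\eta$ in place of $r_i$.*

When the grades in $\tau$ are zero, (b) is ordinary backward stability with bounds $r_i\varepsilon$. The implication from (c) to (b) says that, for independent blocks, a first-order bound valid at each input is already a rigorous bound at every precision.

Take a well-typed Bean program, fix the sum tags of its inputs, and follow the execution in which no divisor is zero. The operations performed form a straight-line block, which we call a *Bean trace*.

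**Proposition 3.7.** *(a) A straight-line block without square roots satisfies (I3) if no $S_i$ is $\{0\}$. (b) With unrestricted input signs, a Bean trace satisfies (I1), and every choice of ranges arises from a strict signing. It is therefore independent if it has no idle additive gate.*

Theorems 3.3 and 3.6 are proved in Section 6, Theorem 3.4 in Appendix B, and Proposition 3.7 in Appendix C.

## 4 Example Fava Programs

Each of the three blocks in Section 2.2 has no square root and a single additive gate, which has a nonzero gap and is not idle. All three are therefore independent. By Theorem 3.6, the grades found for $xy+y$ and $x+x^3$ are optimal, and $x-x^3$ has no bound $r\varepsilon$ that holds for all small $\varepsilon$.

### 4.1 Polynomial Evaluation

Horner's rule of degree $n\ge2$ starts from $h_n=a_n$ and computes
$$g_k=z\times h_{k+1},\qquad h_k=a_k+g_k\qquad(k=n-1,\dots,0).$$
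Bean must keep $z$ fixed, and it assigns grade $2n$ to the coefficient vector. Fava can also perturb $z$.

**Proposition 4.1.** *Give every coefficient grade $r$, the point $z$ grade $r_z$, and the output grade $0$. The least $r$ that is valid at every precision for some $r_z$ is*
$$r^*_n=\max_{1\le i<j\le n}\frac{(4i+1)(j-i)-i\,[j=n]}{i+j}=(12-8\sqrt2)\,n+O(1),$$
*where $[j=n]$ is $1$ if $j=n$ and $0$ otherwise. It is attained with $r_z=2$.*

*Proof.* A flow is determined by arbitrary values $m_k=\mu_{a_k}$. With $T_k=\sum_{j\ge k}m_j$, we have $\mu_{h_k}=T_k$, $\mu_{g_k}=T_{k+1}$ and $\mu_z=\sum_kk\,m_k$. The block is a Bean trace with no idle gate, so it is independent. Since every choice of ranges occurs, every flow conforms to some signing. By Theorem 3.6, the grades are valid exactly when
$$\sum_{k<n}\big(|T_k|+|T_{k+1}|\big)\le r\sum_k|m_k|+r_z\Big|\sum_kk\,m_k\Big|\qquad\text{for all }m\in\mathbb R^{n+1}.$$

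Cut each orthant by the hyperplane $\sum_k k\,m_k=0$. On each resulting cone the right side is linear, and the left side is sublinear, so it suffices to check the extreme rays. These are $\pm\mathbf e_k$ and $\pm(j\mathbf e_i-i\mathbf e_j)$ for $1\le i<j\le n$.

On the second kind, $\mu_z=0$ and the left side is $(4i+1)(j-i)-i[j=n]$. These rays impose exactly $r\ge r^*_n$. On $\mathbf e_k$, the left side is at most $2k+1$. Since $r^*_n\ge4/3$, this is at most $r^*_n+2k$, so $r_z=2$ suffices.

Finally, with $\alpha=i/j$, the maximand is $4j\,\alpha(1-\alpha)/(1+\alpha)+O(1)$. The function $\alpha(1-\alpha)/(1+\alpha)$ has maximum $3-2\sqrt2$ on $[0,1]$, at $\alpha=\sqrt2-1$. ∎

### 4.2 A Higher-Order Fold

Let $V_0(\sigma)$ be the sum with the single summand $\mathsf{nil}:\mathsf{unit}$. Let $V_{k+1}(\sigma)$ have the single summand $\mathsf{cons}:\sigma\otimes V_k(\sigma)$. Using tuple patterns as abbreviations, define

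```
fold = fix f (g, a, xs).
  case xs of nil          => a
           | cons (x, ys) => let a' = g (a, x) in f (g, a', ys)
```

For any types $\sigma,A_0,\dots,A_N$ with $N\ge1$, put $\Theta=\bigwedge_{k<N}(A_{k+1}\otimes\sigma\to A_k)$. The typing rules give
$$\mathtt{fold}:\textstyle\bigwedge_{k\le N}\big(\Theta\otimes A_k\otimes V_k(\sigma)\to A_0\big).$$

The block $(a,x)\mapsto a+x\times x$ is balanced from $\mathsf{num}_{q+1},\mathsf{num}_r$ to $\mathsf{num}_q$ when $2r\ge q+2$, because
$$(1+q)|p+p'|+|p'|\le(q+1)|p|+r\,|2p'| .$$
To compute the Euclidean norm of $n\ge2$ numbers, square the first, fold this block over the rest with $A_k=\mathsf{num}_{k+2}$, and take a root. This single program has backward error $(n/2+1)\varepsilon$ in each entry, for every $n\ge2$.

### 4.3 Tridiagonal Cholesky Factorization

One step of the factorization takes the previous pivot $d$, an off-diagonal entry $b$, and a diagonal entry $a$:

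```
l = b / d;  h = l * l;  v = a - h;  d' = sqrt v;  return (l, d')
```

In every signing, $h$ and $v$ are nonnegative, and hence so is $a$. A conforming flow therefore has $|\mu_a|=|\mu_h|+|\mu_v|$. Since $\mu_l=\mu_b$ and $\mu_{d'}=2\mu_v$,
$$|\mu_l|+|\mu_h|+|\mu_v|+|\mu_{d'}|=|\mu_b|+|\mu_h|+3|\mu_v|\le|\mu_b|+3|\mu_a|.$$
So the step is balanced from $\mathsf{num}_0,\mathsf{num}_1,\mathsf{num}_3$ to $\mathsf{num}_0\otimes\mathsf{num}_0$.

Its outputs are discrete, so a fold can both store $d'$ and pass it to the next step. The first pivot is a square root and needs only grade $2$. Whenever the factorization completes, in any dimension, it returns the exact factor of a symmetric tridiagonal matrix within $3\varepsilon$ of the input on the diagonal and within $\varepsilon$ off it. Bounds of this kind are classical [9], and here they follow by typing.

## 5 Type Checking and Its Limits

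We now consider the side condition of (Block). We have not implemented a checker, and we make no claim about inferring the families in function types.

### 5.1 Checking Blocks

Fix a path and a signing. At each additive gate, choose one of the two alternatives in the definition of conformity. Also choose a weak sign for each quantity inside an absolute value in (1). The conforming flows that respect these choices form a rational polyhedral cone, on which both sides of (1) are linear. Finitely many such cones cover the conforming flows.

**Proposition 5.1.** *For rational grades, deciding whether a block is balanced is in coNP. Deciding whether a straight-line block with output grades $0$ is balanced for some input grades is also in coNP.*

*Proof.* A failure of the first condition of Definition 3.2 is witnessed by a path and a signing. For a failure of (1), guess a cone as well, and solve a linear feasibility problem of polynomial size.

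Each cone is finitely generated, and (1) holds on it exactly when it holds on the generators. Sufficiently large input grades therefore work unless some conforming flow has a positive left side and $\mu_{x_i}=0$ for all $i$. After guessing a cone, this is again a linear feasibility problem. ∎

The addition lenses of Bean and Shel pass the same relative shift to both operands. Any analysis of that form yields a balanced block, whether or not the block is independent.

**Proposition 5.2 (Equal-Shift Analyses).** *Fix a path. Suppose that for all $|\delta_y|\le1$ and $|u_j|\le q_j$ there are reals $t_z$ such that:*

- *$|t_{x_i}|\le r_i$ and $t_{o_j}=u_j$ for all $i,j$;*
- *$t_y+\delta_y$ equals $t_b+t_c$ at a product, $t_b-t_c$ at a quotient, $t_b/2$ at a root, and both $t_b$ and $t_c$ at an additive gate.*

*Then every flow, conforming or not, satisfies (1).*

*Proof.* By the gate laws and conservation,
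$$\sum_{\text{gates }y}\mu_y(t_y+\delta_y)=\sum_{\text{gates }y}(p_yt_b+p'_yt_c)=\sum_z\mu_zt_z-\sum_j\lambda_ju_j,$$
where the term $p'_yt_c$ is absent at a root. Hence $\sum_y\mu_y\delta_y+\sum_j\lambda_ju_j=\sum_i\mu_{x_i}t_{x_i}$. Take $\delta_y=\operatorname{sgn}\mu_y$ and $u_j=q_j\operatorname{sgn}\lambda_j$. ∎

The Cholesky step has no equal-shift analysis at any grades. It has a nonconforming flow with $\mu_h=\mu_v=1$ and $\mu_l=0$, which vanishes at all three inputs.

### 5.2 A Barrier to Completeness

Call a block *stable* if, for some $r$ and all sufficiently small $\varepsilon$, it has backward error at most $r\varepsilon$ in every input. Outside the independent class, Fava can reject stable blocks. An example is $(x+x)-x$, whose gaps are zero. Some incompleteness is to be expected, for the following reason.

**Theorem 5.3.** *Stability of straight-line blocks over $+,-,\times$ is $\forall\mathbb R$-hard. Consequently, if a type system accepts exactly the stable straight-line blocks and its typability problem is in coNP, then $\exists\mathbb R=\mathrm{NP}$.*

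Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements. The proof is in Appendix D.

## 6 Semantics and Metatheory

We first prove soundness for one block, then lift it to programs, and finally prove completeness.

### 6.1 Soundness of Balanced Blocks

A *preflow* is defined like a flow, except that conservation is required only at the inputs. Its *leak* $\omega_y$ at a gate $y$ is $\mu_y$ minus the sum of the numbers on the uses of $y$.

**Lemma 6.1.** *Suppose that (1) holds for all flows conforming to $s$. Then there is $K\ge0$ such that every preflow conforming to $s$ satisfies*
$$\sum_y|\mu_y|+\sum_jq_j|\lambda_j|\le\sum_ir_i|\mu_{x_i}|+K\sum_y|\omega_y|.\tag{2}$$

*Proof.* Cover the conforming preflows by finitely many polyhedral cones as in Section 5.1, fixing the signs of the leaks as well. Both sides of (2) are linear on each cone, so it suffices to check finitely many generators. A generator without leaks is a flow, and it satisfies (2) by hypothesis. Every other generator satisfies (2) once $K$ is large enough. ∎

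**Theorem 6.2 (Block Soundness).** *Let $B$ be balanced from $(\mathsf{num}^{S_i}_{r_i})_i$ to $\tau$, and let an $\varepsilon$-run on an input $x$ with signs in the $S_i$ return $k$. Then $k:\tau$, and every $k'\approx_\tau k$ is the result of an exact run on some $\tilde x$ with $RP(x_i,\tilde x_i)\le r_i\varepsilon$ for all $i$.*

*Proof.* Let $\hat z$ be the value of $z$ in the run, let $\delta_y$ be its errors, and let $s$ be its signing. The first condition of Definition 3.2 gives $k:\tau$. The numbers in $k'$ have the form $\hat o_je^{u_j}$ with $|u_j|\le q_j\varepsilon$. We seek an exact run with values $\hat ze^{t_z}$, where $t$ lies in the box
$$H=\{t:\ |t_{x_i}|\le r_i\varepsilon\text{ for inputs},\ \ |t_y|\le K\varepsilon\text{ for gates}\}$$
and $K$ comes from Lemma 6.1.

*Step 1: a smooth system of equations.* We define a map $G(t,\theta)$ with one component for each gate and one for each output. Put $T_y=t_y+\theta\delta_y$.

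- At a product, quotient or root with $\hat y\ne0$, let $G_y$ be $T_y-t_b-t_c$, $T_y-t_b+t_c$ or $T_y-t_b/2$, respectively. If $\hat y=0$, let $G_y=0$.
- At an additive gate, put $(A_1,A_2,A_3)=(\hat b,\ \varsigma\hat c,\ -\hat b-\varsigma\hat c)$ and $(U_1,U_2,U_3)=(t_b,t_c,T_y)$. If every $A_l$ is zero, let $G_y=0$. Otherwise both signs occur, and we let
$$G_y=\ln\sum_{A_l<0}|A_l|e^{U_l}-\ln\sum_{A_l>0}A_le^{U_l}.$$
- At output $j$, let $G_j=\theta u_j-t_{o_j}$ if $\hat o_j\ne0$, and $G_j=0$ otherwise.

The map $G$ is smooth everywhere, and $G(0,0)=0$.

Suppose that $G(t,1)=0$. Then the values $\hat ze^{t_z}$ satisfy every gate exactly. At an additive gate, for instance,
$$\hat be^{t_b}+\varsigma\hat ce^{t_c}=(\hat b+\varsigma\hat c)e^{\delta_y+t_y}=\hat ye^{t_y}.$$
These values have signing $s$, so they follow the same path, and they return $k'$. It remains to find such a $t$ in $H$.

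*Step 2: at every $(t,\theta)$ there is $h\in H$ with $DG(t,\theta)(h,1)=0$.* The set $\{DG(t,\theta)(h,1):h\in H\}$ is compact and convex. If it misses $0$, some vector $\kappa$ has positive inner product with all of its points. We build a conforming preflow from $\kappa$.

- At a product, quotient or root with $\hat y\ne0$, put $\mu_y=\kappa_y$ and apply the gate law.
- At a nonzero output, put $\lambda_j=\kappa_j$.
- At an additive gate with some $A_l\ne0$, the derivatives $\gamma_l=\partial G_y/\partial U_l$ sum to zero, and $\operatorname{sgn}\gamma_l=-\operatorname{sgn}A_l$. So $(p_y,p'_y,\mu_y)=\kappa_y(-\gamma_1,-\gamma_2,\gamma_3)$ obeys the gate law and conforms to $s$.
- At the remaining gates and outputs, use zeros. Define each $\mu_{x_i}$ by conservation.

Then
$$
\begin{aligned}
\kappa\cdot DG(t,\theta)(h,1)&=\sum_y\big(\mu_y(h_y+\delta_y)-p_yh_b-p'_yh_c\big)+\sum_j\lambda_j(u_j-h_{o_j})\\
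&=\sum_y\mu_y\delta_y+\sum_j\lambda_ju_j+\sum_y\omega_yh_y-\sum_i\mu_{x_i}h_{x_i}.
\end{aligned}
$$
Choose $h_y=-K\varepsilon\operatorname{sgn}\omega_y$ and $h_{x_i}=r_i\varepsilon\operatorname{sgn}\mu_{x_i}$. By (2), the last expression is at most $0$. This contradicts the choice of $\kappa$.

*Step 3: continuation.* For a positive integer $M$, put $t^0=0$ and $t^{\nu+1}=t^\nu+h^\nu/M$, where $h^\nu$ is given by Step 2 at $(t^\nu,\nu/M)$. By convexity, $t^\nu\in(\nu/M)H\subseteq H$.

The second derivatives of $G$ are bounded on $H\times[0,1]$. By Taylor's theorem, each step therefore changes $G$ by at most $C/M^2$, with $C$ independent of $M$. Hence $\|G(t^M,1)\|\le C/M$. As $M\to\infty$, a subsequence of the endpoints converges to some $t\in H$, and $G(t,1)=0$. ∎

### 6.2 Backward Error Soundness

A *configuration* $(\rho,e)$ consists of an expression and a *store* $\rho$, which maps finitely many variables to reals. Evaluation contexts are $E::=[\,]\mid\mathbf{let}\ x=E\ \mathbf{in}\ e$. The following steps may occur in any evaluation context, and they leave the store unchanged:
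$$
\begin{gathered}
\mathbf{let}\ x=v\ \mathbf{in}\ e\to e[v/x],\qquad\mathbf{let}\ (x,y)=(v,v')\ \mathbf{in}\ e\to e[v/x,v'/y],\\
\mathbf{case}\ \mathbf{in}_\ell\,v\ \mathbf{of}\ \{\dots\}\to e_\ell[v/x],\qquad(\lambda x.e)\,v\to e[v/x],\\
(\mathbf{fix}\ f\,x.e)\,v\to e[(\mathbf{fix}\ f\,x.e)/f,\,v/x].
\end{gathered}
$$
A *block step* takes $E[B(x_1,\dots,x_n)]$ and runs $B$ on the values $\rho(x_i)$. It stores each number of the result in a fresh variable and puts the corresponding value in the hole.

To evaluate an expression on data, we likewise store each input number in a fresh variable and substitute the corresponding values. The result is read from the final value and store.

A context is *numeric* if all of its types are numeric. For such a $\Gamma$, write $\rho\models\Gamma$ if $\operatorname{sgn}\rho(x)\in S$ for each $x:\mathsf{num}^S_r$ in $\Gamma$. A *$\Gamma$-perturbation* of $\rho$ is a map $\tilde\rho$ on $\operatorname{dom}\Gamma$ with $RP(\rho(x),\tilde\rho(x))\le r\varepsilon$ for each such $x$.

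**Lemma 6.3 (Backward Simulation).** *Let $\Gamma$ be numeric, with $\Gamma\vdash e:\tau$ and $\rho\models\Gamma$. Let $(\rho,e)\to(\rho',e')$ be a rounded step. Then there is a numeric $\Gamma'$ with $\Gamma'\vdash e':\tau$ and $\rho'\models\Gamma'$ that has the following property.*

*For every $\Gamma'$-perturbation $\tilde\rho'$ of $\rho'$, there is a $\Gamma$-perturbation $\tilde\rho$ of $\rho$ such that, from any store on $\operatorname{dom}\rho$ extending $\tilde\rho$, the expression $e$ takes an exact step to $e'$ with a store extending $\tilde\rho'$.*

*Proof.* For a step other than a block step, take $\Gamma'=\Gamma$ and $\tilde\rho=\tilde\rho'$. Typing is preserved by inversion, substitution (Lemma A.1) and weakening.

Now let $e=E[B(x_1,\dots,x_n)]$. Inverting the let rules gives $\Gamma=\Gamma_E+\Gamma_B$ with $\Gamma_B\vdash B(x_1,\dots,x_n):\sigma$. Moreover, $\Gamma_E,\Delta\vdash E[v]:\tau$ whenever $\Delta\vdash v:\sigma$ and the variables of $\Delta$ are fresh.

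Inverting (Block) shows that $B$ is balanced from the types $\Gamma(x_i)=\mathsf{num}^{S_i}_{r_i}$ to $\sigma$. By the definition of $+$, if $x_i$ is repeated among the arguments or belongs to $\Gamma_E$, then $r_i=0$.

Let $\Delta$ give each fresh output variable the type of its position in $\sigma$, and put $\Gamma'=\Gamma_E,\Delta$. Then $\Gamma'\vdash e':\tau$, and $\rho'\models\Gamma'$ by Theorem 6.2.

The restriction of $\tilde\rho'$ to $\Delta$ describes a datum $k'\approx_\sigma k$, where $k$ is the result of the block. Theorem 6.2 supplies inputs $\tilde x_i$ whose exact result is $k'$. Define $\tilde\rho$ to be $\tilde x_i$ at $x_i$, to be $\tilde\rho'$ on $\Gamma_E$, and to be $\rho$ on the rest of $\Gamma$. A variable that receives two prescriptions has grade $0$, so both prescriptions equal its value in $\rho$. Thus $\tilde\rho$ is a well-defined $\Gamma$-perturbation. The exact step, using the same fresh names, produces a store extending $\tilde\rho'$. ∎

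*Proof of Theorem 3.3.* Let $\Gamma_0$ give each variable that holds an input number the type of its position. By Lemma A.1, the initial expression $e_0$ satisfies $\Gamma_0\vdash e_0:\tau$, and $\rho_0\models\Gamma_0$. Applying Lemma 6.3 along the evaluation gives numeric contexts $\Gamma_0,\dots,\Gamma_N$, ending with $\Gamma_N\vdash v:\tau$ and $\rho_N\models\Gamma_N$.

Since $\tau$ is a data type, $v$ is built from $()$, pairs, injections and variables of $\Gamma_N$. Each variable has the type of its position, so $k:\tau$. Only variables of grade $0$ can be repeated. Hence $k'$ is read from $v$ under some $\Gamma_N$-perturbation of $\rho_N$.

Now use Lemma 6.3 from the last step back to the first. We obtain a $\Gamma_0$-perturbation of $\rho_0$ from which exact evaluation returns $k'$. This perturbation describes the required data $\tilde k_i\approx_{\sigma_i}k_i$. ∎

### 6.3 Backward Error Completeness

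Let $B$ be straight-line and independent. Call a flow *proper* for a strict signing $s$ if $\mu_y\ne0$ and $p_y/\mu_y\in W_y(s)$ at every additive gate. We show that proper flows come from actual runs, and that they approximate all conforming flows.

**Lemma 6.4 (Realization).** *For any strict signing $s$ and any numbers $w_y\in W_y(s)$, some exact run has signing $s$ and weights $w_y$.*

*Proof.* Define positive constants by $C_{x_i}=1$ and
$$C_y=C_bC_c,\quad C_b/C_c,\quad\sqrt{C_b},\quad C_b/|w_y|$$
at products, quotients, roots and additive gates, respectively. By (I1), there is $X\in\mathbb R^n$ such that at every additive gate
$$(\deg c-\deg b)\cdot X=\ln\left(\frac{|1-w_y|}{|w_y|}\cdot\frac{C_b}{C_c}\right).$$

Take the inputs $s(x_i)e^{X_i}$. We claim that each variable $z$ has the value $s(z)\,C_z\,e^{\deg z\cdot X}$, and argue by induction on the gates. Only additive gates need attention.

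There, the choice of $X$ gives $|c/b|=|(1-w_y)/w_y|$. Both $\varsigma c/b$ and $(1-w_y)/w_y$ are positive exactly when the range is $(0,1)$, so they are equal. It follows that $y=b/w_y$, which has the claimed sign and magnitude. ∎

**Lemma 6.5 (Density).** *Every flow that conforms to a signing is a limit of flows that are proper for some strict signing.*

*Proof.* Let $\varphi$ be such a flow, with entries $\mu,p,p',\lambda$. By (I3), it conforms to a strict signing $s$. For a strict signing, conformity at an additive gate means that one of the following holds:

1. $\mu_y\ne0$, and $p_y/\mu_y$ lies in the closure of $W_y(s)$.
2. $\mu_y=p_y=0$.
3. $\mu_y=0\ne p_y$, and $y$ cancels.

Start with the constant sequence $\varphi^\nu=\varphi$, and treat the additive gates from last to first. We maintain three facts: $\varphi^\nu\to\varphi$; the flow $\varphi$ conforms to the current strict signing $s$; and each $\varphi^\nu$ meets the condition for properness at the gates already treated.

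Let $y$ be the next gate. The conditions at later gates are open. By (I2), we may therefore add to each $\varphi^\nu$ a small flow, tending to zero, so that $\mu^\nu_y\ne0$. We then reset the free coordinate $p^\nu_y$. This affects neither $\mu^\nu_y$ nor any later gate, and it preserves convergence as long as $p^\nu_y\to p_y$.

In case 1, choose $w^\nu\in W_y(s)$ tending to $p_y/\mu_y$, and put $p^\nu_y=w^\nu\mu^\nu_y$. In case 2, fix $w\in W_y(s)$ and put $p^\nu_y=w\mu^\nu_y$.

In case 3, put $p^\nu_y=p_y$. Since $\mu^\nu_y\to0$, we may pass to a subsequence on which every $p_y/\mu^\nu_y$ lies in the same cancelling range. If this range is $W_y(s)$, we are done. Otherwise there are two possibilities.

- If $y$ is not exposed, use (I4) to change its range. The other ranges are unchanged, and $\varphi$ still conforms at $y$ by case 3.
- If $y$ is exposed, take a flow $\psi$ that has value $1$ at $y$ and vanishes on the operands of all later additive gates. Replace $\varphi^\nu$ by $\varphi^\nu-2\mu^\nu_y\psi$, and again set $p^\nu_y=p_y$. This negates $\mu^\nu_y$, preserves convergence, and changes nothing at later additive gates. For all large $\nu$, the ratio now lies in $W_y(s)$.

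When all additive gates have been treated, the flows $\varphi^\nu$ are proper. ∎

*Proof of Theorem 3.6.* Statement (a) holds exactly when $B$ is balanced. So (a) implies (b) by Theorem 6.2, and (b) clearly implies (c).

Assume (c). The first condition of Definition 3.2 holds by the choice of $\tau$. By Lemma 6.5 and continuity, it suffices to prove (1) for a proper flow. By Lemma 6.4, there is an input $x$, with signs in the $S_i$, whose exact run has no zeros and has weights $w_y=p_y/\mu_y$.

Let $Y_j(\xi,\delta)$ be the logarithm of the absolute value of output $j$ in the run on $(x_ie^{\xi_i})_i$ with errors $\delta$. This function is smooth near $(0,0)$. Let $t_z$ be the linear part of the change in $\ln|z|$. Then $t_{x_i}=\xi_i$, and $t_y-\delta_y$ equals
$$t_b+t_c,\qquad t_b-t_c,\qquad t_b/2,\qquad w_yt_b+(1-w_y)t_c$$
at the four kinds of gate. In every case, $\mu_y(t_y-\delta_y)=p_yt_b+p'_yt_c$. Summing over the gates and using conservation gives
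$$\lambda\cdot\big(Y(\xi,\delta)-Y(0,0)\big)=\sum_i\mu_{x_i}\xi_i+\sum_y\mu_y\delta_y+O\big(\|\xi\|^2+\|\delta\|^2\big).\tag{3}$$

Fix $\eta>0$, and take $\delta_y=\varepsilon\operatorname{sgn}\mu_y$ and $u_j=q_j\varepsilon\operatorname{sgn}\lambda_j$. By (c), for arbitrarily small $\varepsilon$ there is $\xi$ with $|\xi_i|\le(r_i+\eta)\varepsilon$ and $Y(\xi,0)=Y(0,\delta)+u$. Applying (3) to both sides yields
$$\varepsilon\Big(\sum_y|\mu_y|+\sum_jq_j|\lambda_j|\Big)=\sum_i\mu_{x_i}\xi_i+O(\varepsilon^2)\le\varepsilon\sum_i(r_i+\eta)|\mu_{x_i}|+O(\varepsilon^2).$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $\eta\to0$. This gives (1). ∎

## 7 Related Work

**Static backward error analysis.** Bean [10] introduced graded types for backward error, along with the distinction between linear and discrete data that we retain. The closest work to ours is Shel and eggshel [18], which added square roots and correlated perturbations of shared variables. The Euclidean norm is its motivating example. Fava adds input-dependent perturbations of shared variables, higher-order recursive programs, and the converse in Theorem 3.6. On the other hand, [18] has a working tool and a lens for the logarithm, and we provide neither.

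**Linearized roundoff analysis.** Proper flows are the adjoints of reverse-mode differentiation in logarithmic coordinates. The use of such quantities for rounding errors goes back to Bauer [2] and Linnainmaa [12]. Miller and Wrathall [13] and Larson and Sameh [11] compare the first-order effects of rounding with those of changing the data, and inequality (1) is a comparison of that kind. Our contribution is to impose it on cones determined by signs, to show that it then gives a rigorous bound, and to identify a class on which this relaxation loses nothing. Fu, Bai and Su [7] estimate backward error by numerical search.

**Formal and modular proofs.** FloatLib [8] verifies mixed backward error theorems in Lean, including theorems for loops of symbolic length. Carson, Ma and Shao [5] organize analyses of matrix algorithms so that the bounds for their kernels can be exchanged. Bornemann [3] studies stability through factorizations of the computed map.

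**Type systems and proof techniques.** Our context splitting is standard for substructural calculi [16], and families of arrows play the role of index quantification in Dependent ML [17]. Step 3 of Theorem 6.2 is the Euler polygon argument of viability theory [1]. Deducing solvability from sign patterns is the theme of qualitative matrix theory [4]. The separation in Step 2 and the finite generation of polyhedral cones are standard convexity results [6].

## 8 Conclusion and Future Directions

Fava extends backward error soundness to higher-order recursive programs with sharing inside blocks. For independent straight-line blocks, its grades are exactly the bounds that hold in the rounding model at every precision. Two directions remain open.

**Sharing across calls.** Numbers passed between blocks are perturbed separately. Types that describe joint perturbations, as in Shel, could carry sharing through the iterations of a loop.

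**Wider completeness.** Theorem 3.6 covers neither blocks with tests nor blocks with dependent gaps. Theorem 5.3 limits how far it can be extended at the same complexity, but does not locate the boundary. Our treatment of functions is operational, and it does not settle whether Bean's lens category is closed.

## A Substitution

Weakening is admissible by induction on derivations. The rules for variables, unit and **fix** allow extra variables, and at a context split the extra variables are sent to one side.

**Lemma A.1 (Substitution).** *If $\Gamma,x:\sigma\vdash e:\tau$ and $\Delta\vdash v:\sigma$, and $\Gamma+\Delta$ is defined, then $\Gamma+\Delta\vdash e[v/x]:\tau$.*

*Proof.* First, a value of discrete type can be typed using only the discrete part of its context. This is immediate for variables, unit and **fix**. It follows by induction for pairs and injections, and a $\lambda$-abstraction never has a discrete type. By weakening, we may therefore assume that $\Delta$ is discrete whenever $\sigma$ is.

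Now use induction on the derivation for $e$. If $e$ is $x$, weaken the derivation for $v$. The cases of other variables and of unit are immediate.

At a context split, apply the induction hypothesis on each side whose context contains $x$. On any other side, $x$ occurs only in unchecked branches, so substitution does not affect the typing. If several sides contain $x$, then $\sigma$ is discrete. Hence $\Delta$ is discrete and may be shared among them.

For **fix**, if $x$ is in $\Phi$, then $\sigma$ and $\Delta$ are discrete, so $\Delta$ may join $\Phi$. If $x$ is not in $\Phi$, the premises are unaffected. The cases of injections and abstractions follow directly from the induction hypothesis. ∎

## B Proof of the Embedding of Bean

We refer to the typing rules of Bean in [10, Section 3]. For $q\ge0$, let $\Gamma^{[q]}$ replace each binding $x:_r\sigma$ by $x:\sigma^{q+r/\varepsilon}$. We prove by induction on the derivation of $\Phi\mid\Gamma\vdash e:\tau$ that
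$$\Phi^0,\Gamma^{[q]}\vdash e^*:\tau^q\qquad\text{for every }q\ge0 .$$
Theorem 3.4 is the case $q=0$. The translation $e^*$ names intermediate results with lets, reads **dlet** as **let**, turns arithmetic into blocks, and inserts coercions.

*Coercions.* For $q'\le q$, the block $\mathbf{return}\ x$ is balanced from $\mathsf{num}_q$ to $\mathsf{num}_{q'}$. Extending it through pairs and cases gives an expression from $\sigma^q$ to $\sigma^{q'}$ that computes the identity without rounding. This handles (Var). It also handles (Disc), because $m(\sigma)^q=\sigma^0$.

*Structural rules.* The context $\Phi^0$ is discrete and may be shared. A discrete Bean type $\alpha$ satisfies $\alpha^q=\alpha^0$. Therefore (DVar), (Unit), (DLet), the introduction rules, and discrete pair elimination follow from the corresponding Fava rules.

*Rules that shift grades.* In (Let), the premises are $\Phi\mid\Gamma\vdash e:\tau$ and $\Phi\mid\Delta,x:_r\tau\vdash f:\sigma$. Use the induction hypothesis for $e$ at $q+r/\varepsilon$ and for $f$ at $q$. The type of $e^*$ then matches the type of $x$. Also $\Gamma^{[q+r/\varepsilon]}=(r+\Gamma)^{[q]}$, as the conclusion requires. Linear pair elimination and case analysis are treated in the same way.

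*Arithmetic.* With output grade $q$, the left side of (1) for a single gate is $(1+q)|\lambda|$.

- For **add** and **sub**, both input grades are at least $1+q$, and $|\lambda|\le|p|+|p'|$.
- For **mul**, **div** and **dmul**, both operands carry flow of magnitude $|\lambda|$, and the input grades sum to at least $1+q$.

The block for **div** first tests the divisor. On the zero branch it returns $\mathbf{inr}\,()$, with no gates or outputs, so (1) holds trivially there. ∎

## C Proof of Proposition 3.7

**(a)** Given a signing $s$, define a strict signing $s'$ in program order, keeping the nonzero signs of $s$. Give each zero input a nonzero sign from its set. At a product or quotient, use the product of the new operand signs. This agrees with $s(y)$ whenever $s(y)\ne0$.

At an additive gate with nonzero operand signs, a nonzero result sign is allowed exactly when it lies in $\{s'(b),\varsigma s'(c)\}$. A nonzero $s(y)$ equals $s(b)$ or $\varsigma s(c)$, so it remains allowed. If $s(y)=0$, take $s'(y)=s'(b)$.

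**(b)** In Bean, a number that is not under $m$ is never copied, and promotion to a discrete type uses it up. No rule converts a number under $m$ back to type **num**. Every arithmetic operand has type **num**, except the first operand of **dmul**.

In a trace, therefore, both operands of an additive gate have no other use. The same is true of at least one operand of each product or quotient, and we choose one such operand. Say that the gate *consumes* these operands. We prove two statements by induction on prefixes of the trace.

1. The degrees of the unconsumed variables, together with the gaps so far, form a basis of $\mathbb Q^n$.
2. Any choice of nonzero signs for the unconsumed variables, and of ranges for the additive gates so far, arises from a strict signing of the prefix.

Both hold for the empty prefix.

An additive gate replaces $\deg b$ and $\deg c$ in the basis by $\deg y=\deg b$ and the gap $\deg c-\deg b$, which preserves statement 1. A sign and a range for $y$ determine suitable signs for $b$ and $c$, which gives statement 2.

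At a product or quotient, the other operand is distinct from the consumed one and is itself unconsumed. The degree of the consumed operand is replaced by a sum or difference of the two operand degrees, which preserves statement 1. The sign of the consumed operand can be chosen to give $y$ either sign, which gives statement 2.

For the whole trace, statement 1 gives (I1). Statement 2 gives every choice of ranges, and hence (I4). Part (a) gives (I3). ∎

## D Proof of Theorem 5.3

Schaefer [15] proved that the following problem is $\exists\mathbb R$-hard: given finitely many homogeneous polynomials $f_j\in\mathbb Z[z_1,\dots,z_n]$, decide whether they have a common real zero other than the origin. We may assume that each $f_j$ is nonzero and has degree $d_j\ge1$. Put
$$D=\max_jd_j,\qquad N=\sum_iz_i^2,\qquad Q=\sum_jf_j^2\,N^{D-d_j},\qquad P=N^D.$$

Let $B$ compute $Q$ and $P$ from these formulas and return $(Q+P)-P$. Powers are formed by repeated squaring, and integer multiples by doubling and adding. Replacing $f_j$ by $-f_j$ if necessary makes its first term positive, so no constants are needed. The block has polynomial size.

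Every addition in $B$ combines homogeneous terms of equal degree. The rounded result $F(z,\delta)$ is therefore a form of degree $2D$ in $z$ whose coefficients are smooth in $\delta$, and $F(z,0)=Q(z)$. Hence there is a constant $C$ with
$$|F(z,\delta)-Q(z)|\le C\varepsilon\,\|z\|^{2D}\qquad\text{whenever }\|\delta\|_\infty\le\varepsilon\le1.$$

Suppose that there is no common zero other than the origin. By compactness of the sphere, $Q(z)\ge c\|z\|^{2D}$ for some $c>0$. For $z\ne0$ and small $\varepsilon$, it follows that $F(z,\delta)=Q(z)e^\gamma$ with $\gamma=O(\varepsilon)$, uniformly in $z$. This equals $Q(ze^{\gamma/(2D)})$. At $z=0$ the result is exact. So $B$ is stable.

Suppose instead that $z\ne0$ is a common zero. Let the gate $Q+P$ have error $\varepsilon$, and let all other gates be exact. The result is $(e^\varepsilon-1)P(z)\ge\varepsilon P(z)$, and $P(z)>0$. But $Q$ has a minimum of value $0$ at $z$. So $Q(\tilde z)=O(\varepsilon^2)$ whenever $RP(z_i,\tilde z_i)\le r\varepsilon$ for all $i$, with $r$ fixed. Hence $B$ is not stable.

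Instability is therefore $\exists\mathbb R$-hard. If stability coincided with a typability problem in coNP, then instability would be in NP, and $\exists\mathbb R=\mathrm{NP}$. ∎
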